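# A short proof of the cuts for Matroidal Knapsack problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper [1] attaches six inequalities to a certain configuration in the intersection of a matroid with a knapsack. Its main theorem says that, under the appropriate parity conditions, each is a cut: it is valid, and a specified fractional point violates it. This note derives all six from one count with two cases, under the same hypotheses and without rounding. The sixth inequality is missing from the available copy of [1] and is reconstructed from the derivation indicated there. The note also determines when the fractional point belongs to both the matroid and the knapsack polyhedron, which is not always the case.

## 1 Problem statement and definitions

Let $(E,\mathcal M)$ be a matroid on a finite set, with rank function $r$. Given non-negative integer weights $a_e$ and a positive integer capacity $b$, let $\mathcal K$ consist of the subsets of $E$ of weight at most $b$. The feasible sets of the Matroidal Knapsack problem form the family $\mathcal L=\mathcal M\cap\mathcal K$. For Lagrangean methods see [2] and, with several knapsacks, [3]. The polyhedral question treated here comes from [1].

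Write $x^A$ for the characteristic vector of $A$, and put $x(A)=\sum_{e\in A}x_e$. For a family $\mathcal I$, let $P_{\mathcal I}=\operatorname{conv}\{x^A:A\in\mathcal I\}$. A *circuit* of $\mathcal I$ is a minimal set outside $\mathcal I$.

The only earlier proof of the theorem that I know is the one in [1]. It takes three routes: a case analysis for inequalities (8) and (9), aggregation and rounding of auxiliary inequalities for (10)–(12), and a further deduction from (8) and (9) for (13). It writes out (8) and (10), each with its own evaluation at the fractional point.

Here one observation replaces the three routes: a feasible set either omits an element of a certain set $P\cup Q$, or leaves a known slack in a rank inequality. This dichotomy is a coarser form of the case analysis used for (8) in [1]. Trading slack for coefficients is the classical idea behind lifting [6] and coefficient reduction [4]. The resulting inequalities resemble Padberg's $(1,k)$-configuration inequalities [7].

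## 2 Valid inequalities for Matroidal Knapsack problems

**2.1** Fix a partition $(P,Q,S,T)$ of $E$ into parts of sizes $p,q,s,t$, and an element $q_0\in Q$. Put
$$k=r(P\cup T),\qquad m=k-p.$$

**Assumption 2.2** The hypotheses, in force from now on, are those of [1].

- (a) $t\ge2$, $q\ge1$ and $0\le p<k<p+t$. Thus $1\le m\le t-1$.
- (b) $r(P\cup Q\cup T)=k+q$.
- (c) $P\cup T\in\mathcal K\setminus\mathcal M$.
- (d) For each $e\in T$, the set $P\cup Q\cup\{e\}$ is a circuit of $\mathcal K$ and belongs to $\mathcal M$.
- (e) $S$ may be empty.

The first lemma supplies every valid inequality needed.

**Lemma 2.3** Let $0\le\lambda\le m$. Let $w_e\ge\lambda+1$ for $e\in P$ and $w_e\ge\lambda$ for $e\in Q$. Then the following inequality is valid for $P_{\mathcal L}$:
$$x(T)\le m-\lambda+\sum_{e\in P\cup Q}w_e(1-x_e).\tag{1}$$

*Proof.* Let $A\in\mathcal L$ omit $u$ elements of $P$ and $v$ elements of $Q$. At $x^A$, the right side of (1) is at least $m+u+\lambda(u+v-1)$.

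If $u+v\ge1$, this is at least $m+u$, and the matroid gives $|A\cap T|\le k-(p-u)=m+u$.

If $u+v=0$, it equals $m-\lambda\ge0$, and the knapsack gives $A\cap T=\emptyset$ by (d). ∎

The second lemma concerns the fractional point of [1].

**Lemma 2.4** Let $x^0$ equal $1$ on $(P\cup Q)\setminus\{q_0\}$, $1-m/t$ at $q_0$, $m/t$ on $T$, and $0$ on $S$. Then $x^0$ violates (1) exactly when $t\lambda-mw_{q_0}>0$.

*Proof.* At $x^0$, the left side of (1) is $m$ and the right side is $m-\lambda+mw_{q_0}/t$. ∎

As in the proof given in [1], a *cut* is an inequality that is valid for $P_{\mathcal L}$ and violated by $x^0$. The labels (8)–(13) below are those of [1].

The display of (13) is absent from my copy of [1], which gives its parity condition and says that its proof uses (8) and (9). I take it to be half their sum with the right side rounded down. Its stated parity condition is precisely the condition for that sum to have even coefficients and an odd right side.

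**Theorem 2.5** Put $N=k+t(p+q)$. Under Assumption 2.2, the following are cuts for $P_{\mathcal L}$:
$$x(T)+t\,x(P)+(t-1)\,x(Q)\le t(p+q)-q,\tag{8}$$
$$x(T\cup Q)+2x(P)\le k+p+q-1.\tag{9}$$
For $t$ odd and $N+q$ odd:
$$x(T)+\tfrac{t+1}2\,x(P\cup Q)\le\tfrac{N+q-1}2.\tag{10}$$
For $t$ odd and $N+q$ even:
$$x(T)+\tfrac{t+1}2\,x\big((P\cup Q)\setminus\{q_0\}\big)+\tfrac{t-1}2\,x_{q_0}\le\tfrac{N+q-2}2.\tag{11}$$
For $t$ even and $N+p$ odd:
$$x(T)+\tfrac{t+2}2\,x(P)+\tfrac t2\,x(Q)\le\tfrac{N+p-1}2.\tag{12}$$
For $t$ even and $N+p$ even:
$$x(T)+\tfrac{t+2}2\,x(P)+\tfrac t2\,x(Q)\le\tfrac{N+p-2}2.\tag{13}$$

*Proof.* Since
$$N+q=m+(t+1)(p+q),\qquad N+p=m+(t+2)p+tq,$$
each inequality is (1) with the following data.

| | $w$ on $P$ | $w$ on $Q\setminus\{q_0\}$ | $w_{q_0}$ | $\lambda$ | $t\lambda-mw_{q_0}$ |
|---|---|---|---|---|---|
| (8) | $t$ | $t-1$ | $t-1$ | $m$ | $m$ |
| (9) | $2$ | $1$ | $1$ | $1$ | $t-m$ |
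| (10) | $(t+1)/2$ | $(t+1)/2$ | $(t+1)/2$ | $(m+1)/2$ | $(t-m)/2$ |
| (11) | $(t+1)/2$ | $(t+1)/2$ | $(t-1)/2$ | $m/2$ | $m/2$ |
| (12) | $(t+2)/2$ | $t/2$ | $t/2$ | $(m+1)/2$ | $t/2$ |
| (13) | $(t+2)/2$ | $t/2$ | $t/2$ | $(m+2)/2$ | $t$ |

In all rows $1\le m\le t-1$. In (10), $m$ and $t$ are both odd, so $m\le t-2$. In (13) they are both even, so $2\le m\le t-2$. These bounds give the hypotheses of Lemma 2.3 in every row, so the inequalities are valid. The last column is positive, so $x^0$ violates them by Lemma 2.4. ∎

This completes the proof of the main theorem, which uses nothing below.

Lemma 2.4 of [1] also asserts that $x^0$ is a vertex of $P_{\mathcal M}\cap P_{\mathcal K}$. That assertion needs further hypotheses.

**Example 2.6** Take $P=S=\emptyset$, $T=\{1,2\}$ and $Q=\{3,4\}$, with unit weights and $b=2$. Let $T$ be the only circuit of the matroid. Assumption 2.2 holds with $k=1$, but $x^0(E)=5/2$, so $x^0\notin P_{\mathcal K}$.

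Moreover, $P_{\mathcal M}\cap P_{\mathcal K}$ satisfies the totally unimodular system $0\le x\le1$, $x(T)\le1$, $x(E)\le2$, whose integer solutions are the characteristic vectors of $\mathcal L$. Hence $P_{\mathcal M}\cap P_{\mathcal K}=P_{\mathcal L}$. The theorem would therefore be false if a cut were required to remove a point of $P_{\mathcal M}\cap P_{\mathcal K}$.

To give the correct statement, let $R$ be the relaxation defined by $0\le x\le1$ and
$$x(P\cup T)\le k,\tag{2}$$
$$x(P\cup Q\cup\{e\})\le p+q\qquad(e\in T).\tag{3}$$

**Proposition 2.7** The point $x^0$ is always a fractional vertex of $R$. It is a vertex of $P_{\mathcal M}\cap P_{\mathcal K}$ if and only if both of the following hold:

- (i) $B=(P\cup Q\cup T)\setminus\{q_0\}$ belongs to $\mathcal K$;
- (ii) $r(P\cup U)\ge p+m|U|/t$ for all $U\subseteq T$.

*Proof.* The first claim is argued as in [1]. The point $x^0$ satisfies (2) and (3) with equality. Any point with the same tight constraints agrees with $x^0$ outside $T\cup\{q_0\}$, has $x_e=1-x_{q_0}$ on $T$, and has $x(T)=m$. So it equals $x^0$. Since $P_{\mathcal M}\cap P_{\mathcal K}\subseteq R$, it remains to decide membership in the two polyhedra.

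If (i) holds, then $x^0=(1-\frac mt)x^{P\cup Q}+\frac mt x^B\in P_{\mathcal K}$. Conversely, write $x^0$ as a convex combination, with positive coefficients, of characteristic vectors of sets in $\mathcal K$. All these sets contain $(P\cup Q)\setminus\{q_0\}$, and those containing $q_0$ avoid $T$. The others have total coefficient $m/t$, which equals $x^0_e$ for every $e\in T$. Each of them therefore contains $T$, and (i) follows.

If $x^0\in P_{\mathcal M}$, then $x^0(P\cup U)\le r(P\cup U)$, which is (ii). For the converse, use Edmonds' theorem [5]:
$$P_{\mathcal M}=\{x\ge0: x(A)\le r(A)\text{ for all }A\subseteq E\}.$$
As $x^0$ vanishes on $S$, it suffices to consider $A\subseteq P\cup Q\cup T$. By (b), the elements of $Q$ are coloops of the restriction to $P\cup Q\cup T$. Thus (ii) gives
$$r(A)\ge|A\cap Q|+r\big(P\cup(A\cap T)\big)-|P\setminus A|\ge|A\cap(P\cup Q)|+\tfrac mt|A\cap T|\ge x^0(A).\qquad∎$$

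## 3 Facets for $P_{\mathcal L}$

Taking $\lambda=m$ and the smallest permitted coefficients in Lemma 2.3 gives
$$x(P\cup T)+m\,x(P\cup Q)\le k+m(p+q-1).\tag{4}$$
This is a cut by Lemma 2.4, since $m(t-m)>0$. It can define a facet when (8) does not.

**Example 3.1** Let $P=S=\emptyset$ and $Q=\{q_0\}$. Let the matroid be uniform of rank $m$ on $T$, where $0<m<t$, with $q_0$ a coloop. Give weight $1$ to the elements of $T$ and weight $t$ to $q_0$, and let $b=t$.

Inequality (4) reads $x(T)+m\,x_{q_0}\le m$. It is tight at $\{q_0\}$ and at all $m$-subsets of $T$. Their characteristic vectors span $\mathbb R^{t+1}$, so (4) defines a facet. Inequality (8) is the sum of (4) and $t-1-m$ times $x_{q_0}\le1$, so it does not define a facet when $m\le t-2$.

## 4 Separation for $P_{\mathcal L}$

Every inequality of Lemma 2.3 is the sum of $\lambda/m$ times (4), $1-\lambda/m$ times (2), and non-negative multiples of the bounds $x_e\le1$. Consequently, a point of $R$ that violates any cut of Theorem 2.5 also violates (4). For such a point and a fixed configuration, a Branch and Cut method only needs to test (4), whatever the parities. Finding the configuration is a separate problem, for which [1] proposes heuristics.
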